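\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\mm}{\mathfrak{m}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Multi-Chord Augmentation of Cycles and a Sharp Isoperimetric Inequality for Network Coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
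Agents that communicate along a ring agree slowly and amplify noise. The usual remedy is to add a few long-range links, or chords. Eigenvalue interlacing determines what $k$ chords can do for the algebraic connectivity of a long uniform ring, but it is not sharp for the Kirchhoff index, which measures the effect of noise. We obtain a sharp bound from an isoperimetric inequality. Among bridgeless metric graphs of length $\ell$ and cycle rank $\beta$, the graph with $\beta+1$ equal edges between two vertices minimizes the resolvent trace $\sum_{j\ge1}(\nu_j-z)^{-1}$ of the Laplacian, for every $z\ge0$ below the spectral gap. At $z=0$ this says that the mean effective resistance is at least $\ell/(3(\beta+1))$, and the minimizer is then unique. It follows that any $k\le n-2$ chords, of any conductances, leave the unit cycle on $n$ vertices with Kirchhoff index at least
\[
\frac{n\bigl(n^2-(k+2)^2\bigr)}{6(k+2)}+\frac n4 .
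\]
This is the exact infimum when $k$ is even and $k+2$ divides $n$. We then consider weighted cycles whose resistance discrepancy tends to zero, with chords whose resistance is negligible against that of the cycle. For fixed even $k$, a two-hub placement is asymptotically optimal for coherence and algebraic connectivity at the same time. For odd $k$ its coherence is asymptotically optimal up to a factor $1+\frac32(k+2)^{-2}$. Finally, for cycles made of few homogeneous arcs with arbitrary conductance ratios, we give upper and lower bounds governed by the square roots of the edge resistances.
\end{abstract}

\textbf{Keywords}: Consensus networks; weighted cycles; network coherence; Kirchhoff index; algebraic connectivity; metric graphs; isoperimetric inequality.

\section{Introduction}
\label{sec:introduction}

Ring topologies arise when agents follow a closed route and talk only to their neighbors, as in perimeter patrols and circular formations. Under noisy first-order consensus, two spectral quantities describe how well such a network works. The algebraic connectivity $\lambda_1$ is the rate at which disagreement decays~\cite{Fiedler}. The Kirchhoff index $K_f$ is proportional to the network coherence, which is the variance sustained by the noise~\cite{Bamieh,Klein}. A ring is poor in both respects. A designer who can afford $k$ extra links wants to know how much they can achieve, where to put them, and whether the two objectives call for different placements.

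Deng, Chang and Yang~\cite{DCY} studied these questions for one chord on a weighted cycle. Under bounded conductances and small resistance discrepancy, they proved that a suitable resistance-balanced chord is nearly optimal for $\lambda_1$. They observed numerically that the two objectives select different chords, and they left several chords for future work. P\'erez and Shen~\cite{PS} then treated $\lambda_1$ on the uniform cycle. For each fixed $k\ge2$, they attain the interlacing bound up to $O(n^{-3})$ by marking equally spaced vertices and joining alternate marks into two trees.

For coherence, the missing ingredient is a sharp bound valid for all placements. Interlacing gives $K_f\ge n\sum_{j>k}\lambda_j^{-1}$ in terms of the eigenvalues before augmentation~\cite{SM}. On the unit cycle with $1\ll k\ll n$ this is about $n^3/(\pi^2k)$, whereas we show that the optimum is about $n^3/(6k)$. Approximation algorithms for general graphs, such as~\cite{CSS}, do not identify the constant or the optimal pattern. Metric graphs are the natural continuum model, and sharp bounds in terms of the number of edges are known for their spectral gap~\cite{KKMM,BL}, torsional rigidity~\cite{MP} and mean distance~\cite{BKM}. However, $k$ chords can cut a ring into $2k$ arcs, while the optimal pattern has only $k+2$. The right parameter is the cycle rank, which enters the bounds for individual eigenvalues in~\cite{BKKM}. We know of no earlier sharp lower bound for the mean resistance in terms of the cycle rank.

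Our argument has three parts.
\begin{itemize}[leftmargin=1.5em]
\item \emph{Problem.} Both objectives belong to the family $\sum_j(\lambda_j-z)^{-1}$. Coherence is its value at $z=0$, and $\lambda_1$ is its first pole. Shorting the chords leads to a minimization over metric graphs of bounded cycle rank.
\item \emph{Theory.} We write the resolvent trace and the cycle rank as integrals of local densities, and prove a sharp inequality between the densities at each point. This inequality reduces to a problem about a vibrating string. For $z=0$ it follows from a sum-of-squares identity, and for $z>0$ from the isoperimetric inequality of the hyperbolic plane.
\item \emph{Design.} We transfer the result to finite weighted cycles with explicit errors.
\end{itemize}

The contributions are as follows.
\begin{enumerate}[leftmargin=1.6em]
\item Among bridgeless metric graphs of given length and cycle rank, the equilateral pumpkin graph minimizes the resolvent trace for every $z\ge0$ below the spectral gap. It is the only minimizer at $z=0$ (Theorem~\ref{thm:main}). A sharp lower bound for Kemeny's constant of bridgeless graphs follows (Corollary~\ref{cor:kemeny}).
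\item On the unit cycle we find the exact infimum of $K_f$ over $k$ chords and their conductances, when $k$ is even and $k+2$ divides $n$ (Theorem~\ref{thm:uniform}). For all $k\le n-2$ we give two-sided bounds on weighted cycles. These are nearly tight for strong chords when $k$ times the discrepancy is small (Theorem~\ref{thm:discrepancy}). We also treat cycles made of few homogeneous arcs, with no bound on the conductance ratio (Theorem~\ref{thm:blocks}).
\item For fixed even $k$, vanishing discrepancy and chords of negligible resistance, the two objectives do not conflict. The placement of~\cite{PS} is asymptotically optimal for both, and its two-tree pattern is the only limit pattern that is optimal for coherence (Theorem~\ref{thm:joint}).
\end{enumerate}
For odd $k$ we determine the optimal coherence constant only up to the factor $1+\frac32(k+2)^{-2}$.

\textbf{Organization.}
Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:inequality} states the isoperimetric inequality and its local form. Section~\ref{sec:design} applies it to chord placement, Section~\ref{sec:pareto} treats the two objectives jointly, and Section~\ref{sec:conclusion} lists what remains open. Auxiliary lemmas are proved in Appendix~\ref{app:aux}, and the statements of the main text in Appendix~\ref{app:proofs}.

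\section{Preliminaries and Problem Statement}
\label{sec:prelim}

\subsection{Algebraic connectivity, coherence, and a joint objective}

Let $L$ be the Laplacian of a connected weighted graph on $n$ vertices. Denote its eigenvalues by $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}$ and its effective resistances by $R_{uv}$. The Kirchhoff index is
\[
K_f=\sum_{u<v}R_{uv}=n\sum_{j\ge1}\frac1{\lambda_j}.
\]
For the dynamics $\mathrm d\boldsymbol\xi=-L\boldsymbol\xi\dd t+\sigma\dd\mathbf W$, the steady-state variance per agent about the network average is $\sigma^2K_f/(2n^2)$~\cite{Bamieh}.

For $z\ge0$ define
\begin{equation}\label{eq:J}
J_z:=\sum_{j\ge1}\frac1{\lambda_j-z}\quad\text{if }z<\lambda_1,
\qquad J_z:=+\infty\quad\text{otherwise}.
\end{equation}
If $P$ is the projector onto $\boldsymbol1^\perp$, then $J_z=2\int_0^\infty e^{2zt}\|e^{-Lt}P\|_{\mathrm F}^2\dd t$. Thus $J_z$ is the disagreement energy measured against a prescribed decay rate $z$. It contains both objectives, since $K_f=nJ_0$ and $\lambda_1=\sup\{z:J_z<\infty\}$.

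\subsection{Metric graphs}

A \emph{metric graph} $\Gamma$ is a finite connected multigraph, with loops allowed, in which each edge $e$ is an interval of length $\ell_e>0$ with a weight $a_e>0$. Weights equal $1$ unless they are mentioned. If $\Gamma$ has $V$ vertices and $E$ edges, its \emph{cycle rank} is $\beta=E-V+1$. Its length is $\ell=\sum_e\ell_e$.

A segment $\mathrm dx$ has mass $\mathrm d\mu=a\dd x$ and resistance $\mathrm dx/a$. Put $M=\mu(\Gamma)$. Means, norms and inner products refer to $\mu$. The space $H^1(\Gamma)$ consists of the continuous functions that are $H^1$ on each edge, with energy $\En(f)=\int_\Gamma a f'^2\dd x$. This form has eigenvalues $0=\nu_0<\nu_1\le\nu_2\le\cdots$ and real orthonormal eigenfunctions $\psi_j$. They satisfy $-\psi_j''=\nu_j\psi_j$ on the edges, and their weighted outgoing derivatives sum to zero at each vertex. For $0\le z<\nu_1$ set
\[
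\Phi_\Gamma(z):=\sum_{j\ge1}\frac1{\nu_j-z}.
\]
The effective resistance $r(x,x')=\sum_{j\ge1}(\psi_j(x)-\psi_j(x'))^2/\nu_j$ is a metric on $\Gamma$, and
\begin{equation}\label{eq:meanres}
\Phi_\Gamma(0)=\frac1{2M}\iint r(x,x')\dd\mu(x)\dd\mu(x').
\end{equation}

\begin{definition}[Balanced graphs and pumpkins]
A weighted metric graph is \emph{balanced} if, for every partition of its vertices into two parts, no crossing edge is heavier than all other crossing edges together. For unit weights, balanced means bridgeless.

The \emph{equilateral pumpkin} with $N\ge2$ edges consists of two vertices joined by $N$ edges of length $\ell/N$. For $N=2$ it is a circle.
\end{definition}

The pumpkin has cycle rank $N-1$. Its positive eigenvalues are $(\pi jN/\ell)^2$ for $j\ge1$, each of multiplicity $N$. The eigenspace is spanned by the same cosine on all edges and by sines whose amplitudes sum to zero.

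\subsection{Problem statement: multi-chord augmentation of a weighted cycle}

Consider a cycle on the vertices $0,\dots,n-1$, where $n\ge3$ and the edge $\{i,i+1\}$ has resistance $r_i>0$. It is the \emph{unit cycle} if all $r_i=1$. Following~\cite{DCY}, introduce resistance coordinates and their discrepancy:
\begin{equation}\label{eq:delta}
S:=\sum_{i=0}^{n-1}r_i,\qquad
y_i:=\frac1S\sum_{j<i}r_j,\qquad
\delta:=\frac1n+\max_i\Bigl|y_i-\frac in\Bigr|.
\end{equation}

A \emph{$k$-chord design} adds $k$ edges of arbitrary positive conductances, each between two distinct vertices. We allow a chord to duplicate an edge, which only strengthens our lower bounds. From now on $\lambda_j$, $K_f$ and $J_z$ refer to the augmented cycle.

The \emph{shorted network} is obtained by identifying the two ends of every chord. Its eigenvalues $\lambda_j^\infty$ are those of the quadratic form of the cycle, restricted to the vectors of $\mathbb R^n$ that agree at the two ends of every chord. Put $K_f^\infty=n\sum_{j\ge1}1/\lambda_j^\infty$. This is the sum of the resistances in the shorted network over all pairs of original vertices. By the min--max principle,
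\begin{equation}\label{eq:short}
\lambda_j\le\lambda_j^\infty,\qquad K_f\ge K_f^\infty,
\end{equation}
where $\lambda_j^\infty:=\infty$ for indices beyond the last eigenvalue.

\begin{problem}
Determine the least Kirchhoff index attainable with $k$ chords and the placements that attain it. Decide whether they also maximize the algebraic connectivity.
\end{problem}

\section{A Sharp Inequality for the Resolvent Trace}
\label{sec:inequality}

\subsection{The global inequality}

\begin{theorem}[The pumpkin minimizes the resolvent trace]\label{thm:main}
Let $\Gamma$ be a balanced weighted metric graph of length $\ell$ and cycle rank $\beta$, and put $N=\beta+1$. If $0\le z<\nu_1$, then $z<(\pi N/\ell)^2$ and
\begin{equation}\label{eq:main}
\Phi_\Gamma(z)\ \ge\ \sum_{j=1}^\infty\frac{N}{(\pi jN/\ell)^2-z}.
\end{equation}
In particular,
\begin{equation}\label{eq:main0}
\sum_{j\ge1}\frac1{\nu_j}\ \ge\ \frac{\ell^2}{6(\beta+1)}.
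\end{equation}
The equilateral pumpkin with $N$ edges gives equality for every such $z$. Among graphs with unit weights, and up to vertices of degree two, it is the only one that gives equality in \eqref{eq:main0}.
\end{theorem}

By \eqref{eq:meanres}, two uniformly random points of a bridgeless metric graph therefore have expected effective resistance at least $\ell/(3(\beta+1))$.

\begin{remark}
Some hypothesis of this kind is necessary. A star of length $1$ with many equal edges has $\beta=0$ and arbitrarily small mean resistance.
\end{remark}

\subsection{The local inequality}

Let $\Gamma$ be balanced and let $x$ be an interior point of an edge $e$. Cutting $\Gamma$ at $x$ creates two new endpoints. The cut graph is connected, because $e$ is not a bridge. Let $R_x$ be the effective resistance between the two new endpoints, and define
\begin{equation}\label{eq:densities}
\alpha(x):=\frac{a_e}{M}+\frac1{a_eR_x},
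\qquad
\varphi(x,z):=a_e\sum_{j\ge1}\frac{\psi_j(x)^2+\psi_j'(x)^2/\nu_j}{\nu_j-z}.
\end{equation}
The numerator $\psi_j^2+\psi_j'^2/\nu_j$ is the squared amplitude of $\psi_j$ on $e$. It is familiar from the formula for the derivative of an eigenvalue with respect to an edge length; see~\cite{BL}.

\begin{lemma}[Two sum rules]\label{lem:sum}
For $0\le z<\nu_1$,
\[
\int_\Gamma\varphi(x,z)\dd x=2\Phi_\Gamma(z),
\qquad
\int_\Gamma\alpha(x)\dd x=\beta+1 .
\]
\end{lemma}

For $\alpha>\sqrt z/\pi$ put
\begin{equation}\label{eq:Psi}
\Psi(\alpha,z):=\sum_{j\ge1}\frac{\alpha}{(\pi j\alpha)^2-z}
=\sum_{j\ge1}\frac1{2\pi j}\Bigl(\frac1{\pi j\alpha-\sqrt z}+\frac1{\pi j\alpha+\sqrt z}\Bigr).
\end{equation}
The second expression shows that $\Psi$ is decreasing and strictly convex in $\alpha$. The partial fraction expansion of the cotangent gives
\begin{equation}\label{eq:Psi-closed}
2\Psi(\alpha,0)=\frac1{3\alpha},
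\qquad
2\Psi(\alpha,t^2)=\frac{\alpha}{t^2}-\frac1t\cot\frac t\alpha .
\end{equation}

\begin{theorem}[Pointwise comparison]\label{thm:local}
Let $\Gamma$ be balanced and $0\le z<\nu_1$. At every point $x$ that is not a vertex, $z<\pi^2\alpha(x)^2$ and
\[
\varphi(x,z)\ge2\Psi(\alpha(x),z).
\]
\end{theorem}

The right side of \eqref{eq:main} is $\ell\,\Psi(N/\ell,z)$. So the global inequality follows from the local one by the sum rules and Jensen's inequality.

\subsection{Consequence for discrete graphs}

For a connected multigraph, let $0=\kappa_0<\kappa_1\le\dots\le\kappa_{V-1}$ be the eigenvalues of the normalized Laplacian. A loop counts twice, both in the degree and in the adjacency matrix. The sum $\sum_{j\ge1}1/\kappa_j$ is Kemeny's constant of the simple random walk.

\begin{corollary}[Kemeny's constant of bridgeless graphs]\label{cor:kemeny}
Consider a connected bridgeless multigraph with $V\ge2$ vertices and $E$ edges, and put $N=E-V+2$. Then
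\begin{equation}\label{eq:kemeny}
\sum_{j\ge1}\frac1{\kappa_j}\ge\frac{E^2-N^2}{3N}+\frac12 .
\end{equation}
Equality holds exactly for cycles and for graphs formed by $N$ internally disjoint paths of equal length between two vertices. Moreover, if $0<t<\pi$ and $1-\cos t<\kappa_1$, then $t<\pi N/E$ and
\begin{equation}\label{eq:kemeny-t}
\sum_{j\ge1}\frac1{\kappa_j-1+\cos t}\ge\frac{N\cot t-E\cot(Et/N)}{\sin t}+\frac1{1+\cos t},
\end{equation}
and the same graphs give equality.
\end{corollary}

\section{Optimal Chord Placement}
\label{sec:design}

In this section and the next, $1\le k\le n-2$ and $N:=k+2$.

\begin{definition}[Two-hub design]
Mark the vertices $p_j=\lfloor jn/N\rfloor$ for $0\le j<N$. Join $p_0$ to every other mark of even index, and $p_1$ to every other mark of odd index. Give each of these $k$ chords conductance $w$.
\end{definition}

For even $k$ this is, up to rounding, the two-star placement of P\'erez and Shen~\cite{PS}, and shorting it produces a pumpkin with $N$ edges. For odd $k$ one of the $N$ arcs becomes a loop. No chord duplicates an edge of the cycle if $n\ge2N$.

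\subsection{The uniform cycle}

\begin{theorem}[Exact limit on the unit cycle]\label{thm:uniform}
Every $k$-chord design on the unit cycle satisfies
\begin{equation}\label{eq:uniform}
K_f\ge\frac{n(n^2-N^2)}{6N}+\frac n4 .
\end{equation}
If $0<t<\pi$ and $z=2-2\cos t<\lambda_1$, then $t<\pi N/n$ and
\begin{equation}\label{eq:uniform-t}
J_z\ge\frac{N\cot t-n\cot(nt/N)}{2\sin t}+\frac1{2+2\cos t}.
\end{equation}
If $k$ is even and $N$ divides $n$, then as $w\to\infty$ the two-hub design approaches equality in \eqref{eq:uniform}, and in \eqref{eq:uniform-t} for every $0<t<\pi N/n$.
\end{theorem}

\subsection{Weighted cycles of small discrepancy}

\begin{theorem}[Two-sided coherence bounds]\label{thm:discrepancy}
On any weighted cycle, every $k$-chord design satisfies
\begin{equation}\label{eq:disc-lower}
\frac{K_f}{n^2S}\ge\frac1{6N}-\delta .
\end{equation}
The two-hub design satisfies
\begin{equation}\label{eq:disc-upper}
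\frac{K_f}{n^2S}\le\frac{(1+\varepsilon_k)(1+2N\delta)^2}{6N}+\delta+\frac2{wS},
\qquad
\varepsilon_k:=\begin{cases}0,&k\text{ even},\\[2pt] \dfrac3{2N^2},&k\text{ odd}.\end{cases}
\end{equation}
\end{theorem}

\begin{remark}
On the unit cycle, $\delta=1/n$ and $S=n$. With chords of conductance $1$ and even $k=o(n)$, the optimum is therefore $(1+o(1))\,n^3/(6(k+2))$.

The condition $\delta\to0$ also holds for random cycles. If the $r_i$ are the first $n$ terms of a positive i.i.d.\ sequence with finite mean, then $\delta\to0$ almost surely by the strong law of large numbers. This includes the bounded model of~\cite{DCY}.
\end{remark}

\subsection{Arbitrary conductance ratios}

The discrepancy need not be small when the conductance differs between long arcs. The weighted form of Theorem~\ref{thm:main} covers this case.

\begin{theorem}[Square-root law]\label{thm:blocks}
Suppose that the cycle consists of $b$ arcs, on each of which $r_i$ is constant. Put $\Lambda=\sum_i\sqrt{r_i}$. Every $k$-chord design satisfies
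\[
K_f\ge\frac{n\Lambda^2}{6(k+b+1)}-\frac{nS}4 .
\]
If $b\le k+1$, some star of at most $k$ chords of conductance $w$ satisfies
\[
K_f\le\frac{n\Lambda^2}{6(k+2-b)}+\frac{n^2}w .
\]
\end{theorem}

Hence the optimum is $(1+o(1))\,n\Lambda^2/(6k)$ whenever $b/k$, $kS/\Lambda^2$ and $kn/(w\Lambda^2)$ tend to zero. The star allocates its endpoints in proportion to $\sum\sqrt{r_i}$, not to resistance. Note that $\Lambda^2\le nS$, with equality only when all $r_i$ are equal.

\section{Joint Optimality}
\label{sec:pareto}

\begin{theorem}[One design for both objectives]\label{thm:joint}
Fix an even $k\ge2$. Consider a sequence of weighted cycles with $\delta\to0$, and conductances $w$ with $wS\to\infty$.
\begin{enumerate}
\item[\textnormal{(i)}] For each fixed $z\in[0,\pi^2N^2)$, the two-hub design satisfies
\[
\frac1{nS}J_{z/(nS)}\longrightarrow\sum_{j\ge1}\frac N{(\pi jN)^2-z}.
\]
The infimum of the left side over all $k$-chord designs has the same limit.
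\item[\textnormal{(ii)}] The two-hub design satisfies
\[
\frac{K_f}{n^2S}\to\frac1{6N},\qquad nS\lambda_1\to\pi^2N^2 .
\]
These are also the limits of the infimum of $K_f/(n^2S)$ and the supremum of $nS\lambda_1$ over all $k$-chord designs.
\item[\textnormal{(iii)}] Take any $k$-chord designs with $K_f/(n^2S)\to1/(6N)$. Pass to a subsequence along which the coordinates $y_p\in\mathbb R/\mathbb Z$ of all chord ends converge. Then the limits are $N$ equally spaced points. The limiting chords form a spanning tree on the even-numbered points and a spanning tree on the odd-numbered points.
\end{enumerate}
\end{theorem}

In~\cite{DCY} the gain in each objective is divided by the best possible gain, and designs are compared with the ideal point $(1,1)$. Under the hypotheses above, the cycle without chords has $K_f/(n^2S)\to1/12$ and $nS\lambda_1\to4\pi^2$, by Lemma~\ref{lem:transfer}. Part (ii) therefore says that the two-hub design converges to the ideal point.

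\section{Conclusion}
\label{sec:conclusion}

Length and cycle rank impose a sharp lower bound on the resolvent trace of a bridgeless metric graph. The same graph is extremal from $z=0$, where the trace measures coherence, up to the spectral gap. For an even number of strong chords on a ring of vanishing discrepancy, this identifies the optimal coherence and the optimal pattern, and shows that asymptotically they cost nothing in convergence rate.

Two questions remain. For odd $k$, the pumpkin with $k+2$ edges has vertices of odd degree and cannot be obtained by shorting a ring. We have located the optimal constant only between $1/(6N)$ and $1/(6N)+1/(4N^3)$. We also do not know whether the pumpkin minimizes $\sum_j\nu_j^{-2}$, which governs second-order consensus, or the heat trace at all times.

\appendix
\section{Auxiliary results}
\label{app:aux}

\subsection{Paths in the hyperbolic plane}

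For a piecewise $C^1$ path $\gamma$ in the open unit disc, put
\[
\mathcal L(\gamma):=\int\frac{2\,|\mathrm d\gamma|}{1-|\gamma|^2},
\qquad
\mathcal A(\gamma):=\int\frac{2\im(\bar\gamma\dd\gamma)}{1-|\gamma|^2}.
\]
These are the hyperbolic length and the signed hyperbolic area swept out from the origin. We use the classical isoperimetric inequality in curvature $-1$: a simple closed polygon of length $\mathcal L$ that encloses area $\mathcal A$ satisfies $\mathcal L^2\ge4\pi\mathcal A+\mathcal A^2$; see~\cite{Osserman}.

\begin{lemma}[Paths that close up to a rotation]\label{lem:iso}
If the final point of $\gamma$ is $e^{i\chi}$ times its initial point, where $0<\chi<2\pi$, then
\[
\mathcal A(\gamma)+\chi\le\sqrt{\mathcal L(\gamma)^2+\chi^2}.
\]
\end{lemma}

\begin{proof}
We first note that every closed path satisfies
\begin{equation}\label{eq:closed}
\mathcal A\le\sqrt{\mathcal L^2+4\pi^2}-2\pi .
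\end{equation}
The right side is convex in $\mathcal L$ and vanishes at $0$, so it is superadditive. A closed geodesic polygon in general position splits into simple closed polygons, and $\mathcal A$ and $\mathcal L$ are additive under this splitting. So \eqref{eq:closed} holds for such polygons, and by approximation for all closed piecewise $C^1$ paths.

Let $\sigma$ be the hyperbolic distance from the origin to the ends of $\gamma$, and put $\chi'=2\pi-\chi$. Close $\gamma$ by the counterclockwise circular arc of angle $\chi'$ about the origin. This arc has $\mathcal L=\chi'\sinh\sigma$ and $\mathcal A=\chi'(\cosh\sigma-1)$. By \eqref{eq:closed} and the triangle inequality in $\mathbb R^2$,
\begin{align*}
\mathcal A(\gamma)+\chi'(\cosh\sigma-1)+2\pi
&\le\sqrt{(\mathcal L(\gamma)+\chi'\sinh\sigma)^2+(\chi+\chi')^2}\\
&\le\sqrt{\mathcal L(\gamma)^2+\chi^2}+\chi'\cosh\sigma .
\end{align*}
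Subtracting $\chi'\cosh\sigma$ gives the claim.
\end{proof}

\subsection{The inequality for strings}

A \emph{string} is a measure $\mm$ on $[0,R]$ that consists of a piecewise constant density at least $1$ and finitely many atoms in $(0,R)$. Let $M$ be its total mass and $\bar s$ its center of mass. Put
\[
\alpha:=\frac1R+\frac1M,\qquad v(s):=\frac{s-\bar s}R .
\]
Let $\mathcal H$ be the space of $h\in H^1(0,R)$ with $h(0)=h(R)$ and $\int h\dd\mm=0$, and let
\[
Q_z(h):=\int_0^Rh'^2\dd s-z\int h^2\dd\mm .
\]
When $z\ge0$ and $Q_z$ is coercive on $\mathcal H$, define
\begin{equation}\label{eq:pq}
p:=\max_{h\in\mathcal H}\bigl(2h(0)-Q_z(h)\bigr),
\qquad
q:=\int v^2\dd\mm+z\max_{h\in\mathcal H}\Bigl(2\int vh\dd\mm-Q_z(h)\Bigr).
\end{equation}

We parametrize the string by the cumulative mass $Y\in[0,M]$. The position $s=s(Y)$ is then continuous and piecewise linear, with $0\le s'\le1$. Atoms correspond to intervals on which $s$ is constant. The \emph{excess mass}
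\[
\mathrm dm:=\mathrm dY-\mathrm ds
\]
is nonnegative and has total $M-R$.

\begin{lemma}[Strings at $z=0$]\label{lem:string0}
For $z=0$ we have $p+q\ge1/(3\alpha)$. If equality holds and $M>R$, then $\mm$ has no atoms, and its density exceeds $1$ on an interval of length $R-1/\alpha$ and equals $1$ elsewhere.
\end{lemma}

\begin{proof}
If $h(0)=h(R)$, integration by parts gives
\[
h(0)-\frac1M\int h\dd\mm=\frac1M\int Yh'\dd s .
\]
The only constraint on $h'$ is $\int h'\dd s=0$. With $\bar Y=R^{-1}\int Y\dd s$, it follows that
\[
p=\frac1{M^2}\int(Y-\bar Y)^2\dd s,\qquad q=\frac1{R^2}\int(s-\bar s)^2\dd Y .
\]
If $M=R$, then $p=q=R/12$ and equality holds.

Assume $M>R$, and set $\xi=(s-\bar s)/R^2$ and $\eta=(Y-\bar Y)/M^2$. Then
\[
p+q=R^2M^2\int(\eta^2\dd\xi+\xi^2\dd\eta),\qquad \mathrm dm=M^2\dd\eta-R^2\dd\xi .
\]
Comparing the coefficients of $\mathrm d\xi$ and $\mathrm d\eta$ verifies the identity
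\[
(M^2-R^2)(\eta^2\dd\xi+\xi^2\dd\eta)=\mathrm dW+(\eta-\xi)^2\dd m,
\]
where
\[
W(\xi,\eta):=R^2\Bigl(\frac{\xi^3}3-\xi^2\eta\Bigr)-M^2\Bigl(\frac{\eta^3}3-\xi\eta^2\Bigr).
\]
The path $(\xi,\eta)$ has total displacement $\boldsymbol d=(1/R,1/M)$. Let $(\xi_0,\eta_0)$ be the midpoint of its two ends. Since $W$ is a homogeneous cubic, its increment along the path is
\[
\nabla W(\xi_0,\eta_0)\cdot\boldsymbol d+\frac14W(\boldsymbol d)
=\frac{M-R}{RM}\Bigl((R\xi_0+M\eta_0)^2+\frac13\Bigr).
\]
Therefore
\begin{equation}\label{eq:sos}
p+q=\frac1{3\alpha}+\frac{(R\xi_0+M\eta_0)^2}{\alpha}+\frac{R^2M^2}{M^2-R^2}\int(\eta-\xi)^2\dd m,
\end{equation}
which proves the inequality.

Suppose that equality holds. Wherever $\eta\ne\xi$ we have $\mathrm dm=0$, so $s'=1$ and $(\eta-\xi)'=M^{-2}-R^{-2}<0$. Hence the zero set of $\eta-\xi$ is an interval. On it $s'=R^2/M^2$, and outside it $s'=1$. In particular there are no atoms. If $\sigma$ is the total length outside the interval, then $R=\sigma+(M-\sigma)R^2/M^2$. This gives $\sigma=RM/(R+M)=1/\alpha$.
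\end{proof}

\begin{lemma}[Strings at $z>0$]\label{lem:stringz}
If $z>0$ and $Q_z$ is coercive on $\mathcal H$, then $z<\pi^2\alpha^2$ and $p+q\ge2\Psi(\alpha,z)$.
\end{lemma}

\begin{proof}
For $0<t\le\sqrt z$, write the equation $-f''=t^2f\,\mm$ as the system
\begin{equation}\label{eq:system}
\mathrm df=tg\dd s,\qquad\mathrm dg=-tf\dd Y
\end{equation}
on $[0,M]$, so that $g=f'/t$. Let $T=\left(\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right)$ be its transfer matrix. It is real, has determinant $1$, and depends continuously on $t$.

\emph{Step 1: a phase $\theta$.}
A periodic solution $f$ lies in $\mathcal H$ and satisfies $Q_z(f)\le Q_{t^2}(f)=0$, so it vanishes. Hence $\det(T-I)=2-A-D$ is nonzero on $(0,\sqrt z\,]$. Since $A+D=2-t^2RM+O(t^4)$, it is positive there. Define the continuous function $\theta=\theta(t)\in(0,\pi)$ by
\[
\cot\theta=\frac{B-C}{2-A-D}.
\]

\emph{Step 2: the value of $p+q$.}
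Take $t=\sqrt z$. If $h$ is the maximizer for $p$, then $p=h(0)$. Its Euler--Lagrange equation says that $f=h-1/(Mz)$ solves \eqref{eq:system} with $f(R)=f(0)$ and $f'(R)-f'(0)=1$. Thus $(T-I)(f(0),g(0))^\top=(0,1/t)^\top$, and
\[
p=\frac1{Mz}-\frac{B}{t(2-A-D)} .
\]
If $h$ is the maximizer for $q$, then $f=v+zh$ solves \eqref{eq:system} with $f(R)-f(0)=1$ and $f'(R)=f'(0)$, and $q=\int vf\dd\mm$. Multiplying the equation by $v$ and integrating by parts gives $zq=1/R-f'(0)$. Here $(T-I)(f(0),g(0))^\top=(1,0)^\top$, so
\[
q=\frac1{Rz}+\frac{C}{t(2-A-D)} .
\]
Adding the two formulas,
\[
p+q=\frac\alpha{t^2}-\frac{\cot\theta}t .
\]
By \eqref{eq:Psi-closed} and $\theta<\pi$, both assertions of the lemma follow once we prove
\begin{equation}\label{eq:theta-goal}
\theta\ge\frac t\alpha=\frac{tRM}{R+M}.
\end{equation}

\emph{Step 3: a distinguished complex solution.}
For a complex solution of \eqref{eq:system}, put $\zeta_\pm=g\pm if$. Then
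\begin{equation}\label{eq:zeta}
\mathrm d\zeta_\pm=\pm it\,\zeta_\pm\dd s+\frac{it}2(\zeta_+-\zeta_-)\dd m ,
\end{equation}
and $|\zeta_+|^2-|\zeta_-|^2$ is constant. In these coordinates the transfer matrix takes the standard form
\[
\begin{pmatrix}\mathsf a&\mathsf b\\ \bar{\mathsf b}&\bar{\mathsf a}\end{pmatrix},
\qquad|\mathsf a|^2-|\mathsf b|^2=1,
\qquad\mathsf a=\frac{A+D+i(B-C)}2 .
\]
By the definition of $\theta$, we have $\mathsf a=1+i\varrho e^{i\theta}$ with $\varrho>0$. Hence
\[
|\mathsf b|^2=\varrho^2-2\varrho\sin\theta<\varrho^2=|1-\bar{\mathsf a}|^2 .
\]
Choose the solution with initial values $\zeta_+=1$ and $\zeta_-=\bar{\mathsf b}/(1-\bar{\mathsf a})$. It satisfies $|\zeta_-|<|\zeta_+|$ throughout. The final value of $\zeta_-$ equals its initial value, and the final value of $\zeta_+$ is
\[
\mathsf a+\frac{|\mathsf b|^2}{1-\bar{\mathsf a}}=\frac{\mathsf a-1}{1-\bar{\mathsf a}}=e^{2i\theta}.
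\]

Put $\omega=\zeta_-/\zeta_+$. By \eqref{eq:zeta}, the total change of the argument of $\zeta_+$ is
\[
tR+\frac t2\int(1-\re\omega)\dd m .
\]
This number is continuous in $t$, is congruent to $2\theta$ modulo $2\pi$, and lies in $(0,tM]$. It therefore equals $2\theta$ for small $t$, and by continuity for all $t\le\sqrt z$. Equivalently,
\begin{equation}\label{eq:area}
t\int\re\omega\dd m=t(R+M)-4\theta .
\end{equation}

\emph{Step 4: a hyperbolic path.}
Let $\gamma=\zeta_-/\bar\zeta_+$. This is a piecewise smooth path in the unit disc, and its final point is $e^{2i\theta}$ times its initial point. When we differentiate it using \eqref{eq:zeta}, the terms in $\mathrm ds$ cancel and leave
\[
\mathrm d\gamma=\frac{it}2\,\frac{|\zeta_+|^2-|\zeta_-|^2}{\bar\zeta_+^{\,2}}\dd m .
\]
Consequently
\[
|\mathrm d\gamma|=\frac t2(1-|\gamma|^2)\dd m,
\qquad
\bar\gamma\dd\gamma=\frac{it}2(1-|\gamma|^2)\,\bar\omega\dd m .
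\]
The first formula uses $\mathrm dm\ge0$. With \eqref{eq:area} we obtain
\[
\mathcal L(\gamma)=t(M-R),\qquad\mathcal A(\gamma)=t(R+M)-4\theta .
\]
Lemma~\ref{lem:iso} with $\chi=2\theta$ gives
\[
t(R+M)-2\theta\le\sqrt{t^2(M-R)^2+4\theta^2}.
\]
If the left side is nonnegative, squaring gives \eqref{eq:theta-goal}. Otherwise $\theta>t(R+M)/2$, which also implies \eqref{eq:theta-goal}.
\end{proof}

\subsection{From metric graphs to finite networks}

The next lemma restates von Below's description of the spectrum of an equilateral graph~\cite{vonBelow}.

\begin{lemma}[Equilateral graphs]\label{lem:equilateral}
Consider a connected multigraph with $E\ge V\ge2$, and put $N=E-V+2$. Let $\Gamma$ be the corresponding metric graph with unit lengths. If $0<t<\pi$, then $t^2<\nu_1$ if and only if $1-\cos t<\kappa_1$. In that case
\begin{equation}\label{eq:equilateral}
2t\,\Phi_\Gamma(t^2)=\frac Nt-N\cot t-\tan\frac t2+\sum_{j\ge1}\frac{\sin t}{\kappa_j-1+\cos t}.
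\end{equation}
Moreover,
\begin{equation}\label{eq:equilateral0}
\Phi_\Gamma(0)=\frac N6-\frac14+\frac12\sum_{j\ge1}\frac1{\kappa_j}.
\end{equation}
\end{lemma}

\begin{proof}
If $\sin t\ne0$, a solution of $-\psi''=t^2\psi$ is determined by its vertex values. The vertex conditions then say that these values form an eigenvector of the random-walk matrix with eigenvalue $\cos t$. So $t^2$ has the same multiplicity among the $\nu_j$ as $1-\cos t$ has among the $\kappa_j$. This proves the first assertion.

If $t$ is a positive multiple of $\pi$, the eigenfunctions vanishing at all vertices correspond to the kernel of the incidence matrix, signed for even multiples and unsigned for odd ones. There is one further eigenfunction, a cosine on each edge, when the multiple is even or the graph is bipartite. The multiplicity of $t^2$ is therefore $E-V+2$ in those cases and $E-V$ otherwise. It follows that
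\[
\prod_{j\ge1}\Bigl(1-\frac{t^2}{\nu_j}\Bigr)
=\Bigl(\frac{\sin t}t\Bigr)^{E-V}\frac{2(1-\cos t)}{t^2}\prod_{j=1}^{V-1}\Bigl(1-\frac{1-\cos t}{\kappa_j}\Bigr).
\]
Indeed, the right side is an entire function of $t^2$ of order $1/2$, with value $1$ at the origin and with zeros $\nu_j$, so Hadamard's theorem applies. Take the logarithmic derivative and use $\cot(t/2)-2\cot t=\tan(t/2)$ to get \eqref{eq:equilateral}. Dividing by $2t$ and letting $t\to0$ gives \eqref{eq:equilateral0}.
\end{proof}

\begin{lemma}[Finite chord conductance]\label{lem:finite}
If the chords have conductance $w$ and form $h$ vertex-disjoint stars, then $K_f\le K_f^\infty+hn^2/w$.
\end{lemma}

\begin{proof}
Take the unit electrical current between two vertices in the shorted network. Use the same currents on the cycle edges of the augmented network, and balance the excess at each leaf of a star through its chord. This gives a unit flow.

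An electrical current is acyclic, so at most one unit passes through each shorted star. On each star the positive excesses therefore sum to at most $1$, and so do the absolute values of the negative ones. The chords of a star thus add at most $2/w$ to the energy. By Thomson's principle, each effective resistance exceeds its shorted value by at most $2h/w$. Now sum over the pairs of vertices.
\end{proof}

For a design $F$ on a weighted cycle, let $\Gamma_F$ be the circle $\mathbb R/\mathbb Z$ with $y_p$ and $y_q$ identified for each chord $\{p,q\}$. This metric graph is bridgeless, has length $1$, and has cycle rank at most $k+1$.

\begin{lemma}[Discrepancy estimate]\label{lem:transfer}
For every design $F$, including the empty one,
\[
\Bigl|\frac{K_f^\infty}{n^2S}-\Phi_{\Gamma_F}(0)\Bigr|\le\delta,
\qquad
\sum_{j\ge1}\Bigl|\frac1{nS\lambda_j^\infty}-\frac1{\nu_j(\Gamma_F)}\Bigr|\le2\sqrt\delta .
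\]
\end{lemma}

\begin{proof}
For $x\in[0,1)$ put $\iota(x)=y_{\lfloor nx\rfloor}$. Then $r(x,\iota(x))\le|x-\iota(x)|\le\delta$. The shorted resistance between vertices $u$ and $v$ is $S\,r(y_u,y_v)$, so
\[
\frac{K_f^\infty}{n^2S}=\frac12\iint r(\iota(x),\iota(x'))\dd x\dd x' .
\]
The first estimate follows from \eqref{eq:meanres} and the triangle inequality.

Give $H^1(\Gamma_F)$ modulo constants the norm $\En^{1/2}$. Define operators $U$ and $U_n$ from this space to $L^2(0,1)$ by subtracting the mean from $f$ and from $f\circ\iota$, respectively. The squared singular values of $U$ are $1/\nu_j$.

The operator $U_n$ annihilates the functions that vanish at all $y_i$. Their orthogonal complement consists of the piecewise linear functions. If such a function has vertex values $\boldsymbol x$, its energy is $S\sum_i(x_{i+1}-x_i)^2/r_i$ and $\|U_nf\|^2=\|P\boldsymbol x\|^2/n$. So the squared singular values of $U_n$ are $1/(nS\lambda_j^\infty)$.

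In Hilbert--Schmidt norm, $\|U-U_n\|^2\le\int r(x,\iota(x))\dd x\le\delta$. Also $\|U\|^2=\Phi_{\Gamma_F}(0)\le1/12$, the value for the circle. Mirsky's inequality~\cite{Mirsky} bounds the $\ell^2$ distance between the ordered singular values by $\|U-U_n\|$. By Cauchy--Schwarz, the sum in the lemma is at most $\sqrt\delta\,(2/\sqrt{12}+\sqrt\delta)$. This is at most $2\sqrt\delta$, because $\delta\le4/3$.
\end{proof}

\section{Proofs of main-text statements}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:sum}}

\begin{proof}
The first identity follows by termwise integration, since $\int a\psi_j^2\dd x=1$ and $\int a\psi_j'^2\dd x=\nu_j$.

For the second, the term $a_e/M$ integrates to $1$ over $\Gamma$. Let $\rho_e=\ell_e/a_e$ be the resistance of $e$. Let $R_e$ and $R'_e$ be the effective resistances between its ends in $\Gamma$ and in $\Gamma-e$; both are zero for a loop. Then $R_x=\rho_e+R'_e$ on $e$, and $R_e=\rho_eR'_e/(\rho_e+R'_e)$. Hence
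\[
\int_e\frac{\mathrm dx}{a_eR_x}=\frac{\rho_e}{\rho_e+R_e'}=1-\frac{R_e}{\rho_e}.
\]
Foster's theorem~\cite{Foster} states that $\sum_eR_e/\rho_e=V-1$. So these integrals sum to $E-V+1=\beta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

\begin{proof}
Multiplying all weights by a constant changes none of $\nu_j$, $\alpha(x)$ and $\varphi(x,z)$. We may thus assume $a_e=1$ for the edge $e$ containing $x$. Write $R=R_x$, so that $\alpha(x)=1/R+1/M$.

Cut $\Gamma$ at $x$. Let $u$ be the potential of the unit current between the two new endpoints, with values $0$ and $R$ there. Orient $e$ so that $u'=1$ on both of its pieces. Let $s_1\le s_2$ be the values of $u$ at the original ends of $e$. Then
\begin{equation}\label{eq:edge-length}
\ell_e=s_1+(R-s_2).
\end{equation}
By the maximum principle, $s_1\le u\le s_2$ on $\Gamma-e$.

\emph{Step 1: the image of $\mu$ under $u$ is a string.}
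Call this image $\mm$. Edges on which $u$ is constant contribute atoms. If $s\in(0,R)$ is not the value of $u$ at a vertex, conservation of current gives
\begin{equation}\label{eq:flux}
\sum_{u=s}a|u'|=1,
\end{equation}
where the sum runs over the points of the level set.

We also have $\sum_{u=s}a\ge1$. For $s<s_1$ or $s>s_2$, the level set is a single point of $e$. For $s_1<s<s_2$, partition the vertices according to whether $u<s$ or $u>s$. The crossing edges are $e$ and the edges that meet the level set, so the bound holds because $\Gamma$ is balanced.

By Cauchy--Schwarz and \eqref{eq:flux}, the density of $\mm$ at $s$ is
\begin{equation}\label{eq:density}
\sum_{u=s}\frac a{|u'|}\ge\Bigl(\sum_{u=s}a\Bigr)^2\ge1 .
\end{equation}
It is piecewise constant, so $\mm$ is a string of mass $M$. This use of level sets is borrowed from symmetrization on metric graphs~\cite{Friedlander,BL}.

\emph{Step 2: variational formulas.}
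Let $f$ range over the functions of mean zero in $H^1(\Gamma)$. Expansion in eigenfunctions gives
\begin{equation}\label{eq:var1}
\sum_{j\ge1}\frac{\psi_j(x)^2}{\nu_j-z}=\max_f\bigl(2f(x)-\En(f)+z\|f\|^2\bigr).
\end{equation}
The flow $au'$ is divergence free on the uncut graph, so $\int au'\psi_j'\dd x=0$. Integration by parts on the cut graph then gives $\nu_j\langle u,\psi_j\rangle=-R\psi_j'(x)$. Thus $\tilde v:=v\circ u=(u-\bar s)/R$ has mean zero, and $\langle\tilde v,\psi_j\rangle=-\psi_j'(x)/\nu_j$ for $j\ge1$. Consequently
\begin{equation}\label{eq:var2}
\begin{split}
\sum_{j\ge1}\frac{\psi_j'(x)^2}{\nu_j(\nu_j-z)}
&=\sum_{j\ge1}\Bigl(1+\frac z{\nu_j-z}\Bigr)\langle\tilde v,\psi_j\rangle^2\\
&=\|\tilde v\|^2+z\max_f\bigl(2\langle\tilde v,f\rangle-\En(f)+z\|f\|^2\bigr).
\end{split}
\end{equation}

\emph{Step 3: restriction to functions of $u$.}
For $h\in\mathcal H$, the function $f=h\circ u$ is continuous at $x$ and has mean zero. By \eqref{eq:flux}, $\En(f)=\int h'^2\dd s$, so $\En(f)-z\|f\|^2=Q_z(h)$. Since $z<\nu_1$, the form $Q_z$ is coercive on $\mathcal H$.

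Restrict the maxima in \eqref{eq:var1} and \eqref{eq:var2} to these functions. Because $z\ge0$, we get
\begin{equation}\label{eq:reduction}
\varphi(x,z)\ge p+q .
\end{equation}
Lemmas~\ref{lem:string0} and~\ref{lem:stringz} finish the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By Theorem~\ref{thm:local}, $\alpha(x)>\sqrt z/\pi$ on every edge. By Lemma~\ref{lem:sum}, the average of $\alpha$ with respect to length is $N/\ell$. Hence $z<(\pi N/\ell)^2$, and Jensen's inequality gives
\[
\Phi_\Gamma(z)=\frac12\int_\Gamma\varphi(x,z)\dd x\ge\int_\Gamma\Psi(\alpha(x),z)\dd x\ge\ell\,\Psi(N/\ell,z).
\]
This is \eqref{eq:main}, and \eqref{eq:main0} is the case $z=0$. The spectrum of the pumpkin, given in Section~\ref{sec:prelim}, shows that it attains equality.

Now suppose that the weights are $1$ and that equality holds at $z=0$. A circle is a pumpkin, so assume that $\Gamma$ is not a circle. After suppressing vertices of degree two, all degrees are at least three. Strict convexity of $\Psi$ gives $\alpha(x)=N/\ell$ on every edge. By \eqref{eq:reduction}, each edge $e$ also contains a point $x$ whose string gives equality in Lemma~\ref{lem:string0}.

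This string has no atoms: an atom would force $M>R$ and contradict that lemma. So $u$ is not constant on any edge. In particular $e$ is not a loop, since otherwise $u$ would be constant on the remaining edges.

At the end of $e$ where $u=s_1$, there are then at least two other edges, and $u$ increases along them. By \eqref{eq:density}, the density of $\mm$ is at least $4$ just above $s_1$. The same holds just below $s_2$, while the density is $1$ outside $[s_1,s_2]$. Thus $M>R$, and the interval in Lemma~\ref{lem:string0} has ends $s_1$ and $s_2$. By \eqref{eq:edge-length},
\[
\ell_e=\frac1{\alpha(x)}=\frac\ell N .
\]
This holds for every edge, so $E=N$ and $V=E-\beta+1=2$. As there are no loops, $\Gamma$ is the equilateral pumpkin.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:kemeny}}

\begin{proof}
Give every edge unit length, so that $\ell=E$ and $\beta+1=N$. Then \eqref{eq:main0} and \eqref{eq:equilateral0} give \eqref{eq:kemeny}, with equality exactly when the metric graph is an equilateral pumpkin. These are the listed cases.

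If $1-\cos t<\kappa_1$, then $t^2<\nu_1$ by Lemma~\ref{lem:equilateral}. Theorem~\ref{thm:main} and \eqref{eq:Psi-closed} give $t<\pi N/E$ and
\[
2t\,\Phi_\Gamma(t^2)\ge\frac Nt-E\cot\frac{Et}N,
\]
with equality for the pumpkin. Substituting \eqref{eq:equilateral} and dividing by $\sin t$ gives \eqref{eq:kemeny-t}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}

\begin{proof}
Short the chords. If more than $n-k$ vertices remain, make further identifications until exactly $n-k$ remain; this preserves \eqref{eq:short}. The result is a bridgeless multigraph with $E=n$ and $E-V+2=N$.

A vertex formed from $d$ original vertices has degree $2d$, so $\lambda_j^\infty=2\kappa_j$. Hence
\[
K_f\ge\frac n2\sum_{j\ge1}\frac1{\kappa_j},
\qquad
J_z\ge\frac12\sum_{j\ge1}\frac1{\kappa_j-1+\cos t}.
\]
Since $z<\lambda_1$ implies $1-\cos t<\kappa_1$, Corollary~\ref{cor:kemeny} gives both bounds.

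If $k$ is even and $N$ divides $n$, the shorted two-hub design consists of $N$ paths of length $n/N$ between two vertices. It gives equality in the corollary, and $1-\cos t<\kappa_1$ holds for all $t<\pi N/n$ by Lemma~\ref{lem:equilateral}. Finally, \eqref{eq:short} and Lemma~\ref{lem:finite} show that $1/\lambda_j\to1/\lambda_j^\infty$ for every $j\ge1$ as $w\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:discrepancy}}

\begin{proof}
The lower bound follows from \eqref{eq:short}, Lemma~\ref{lem:transfer} and \eqref{eq:main0}.

For the two-hub design, $|y_{p_j}-j/N|\le\delta$. So $\Gamma_F$ has $N$ edges, each of length within $2\delta$ of $1/N$. Let $\Gamma_*$ be the same graph with all lengths equal to $1/N$. Stretching an edge by a factor multiplies its mass by that factor and divides its energy by it. The min--max principle gives
\begin{equation}\label{eq:stretch}
\frac{(1-2N\delta)_+^2}{\nu_j(\Gamma_*)}\le\frac1{\nu_j(\Gamma_F)}\le\frac{(1+2N\delta)^2}{\nu_j(\Gamma_*)}.
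\end{equation}

For even $k$, $\Gamma_*$ is the equilateral pumpkin and $\Phi_{\Gamma_*}(0)=1/(6N)$. For odd $k$, it has $N-1$ parallel edges and one loop, so $\kappa_1=2N/(N+1)$. After rescaling, \eqref{eq:equilateral0} gives
\[
\Phi_{\Gamma_*}(0)=\frac1{N^2}\Bigl(\frac N6+\frac1{4N}\Bigr)=\frac{1+\varepsilon_k}{6N}.
\]
Now combine \eqref{eq:stretch} with Lemma~\ref{lem:transfer} and with Lemma~\ref{lem:finite} for at most two stars.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:blocks}}

\begin{proof}
Replace edge $i$ by an interval of length $\sqrt{r_i}$ and weight $1/\sqrt{r_i}$. It has mass $1$ and resistance $r_i$. Short the chords, and also identify the $b$ junctions of the arcs with one another. The resulting graph $\Gamma$ has length $\Lambda$, mass $n$ and cycle rank at most $k+b$.

Each arc is now a closed trail of constant weight, so it crosses every cut an even number of times. Hence $\Gamma$ is balanced. By \eqref{eq:meanres} and \eqref{eq:main0},
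\[
\frac12\iint r\dd\mu\dd\mu\ge\frac{n\Lambda^2}{6(k+b+1)} .
\]
Move each point to the nearer end of its edge. Each original vertex receives mass $1$, and the integral of the resistance travelled is $S/4$. By the triangle inequality and Rayleigh monotonicity, the left side is at most $K_f+nS/4$. This proves the lower bound.

For the upper bound put $\tau=\Lambda/(k+2-b)$. Suppose that arc $j$ has $n_j$ edges of resistance $\rho_j$, and set
\[
\Lambda_j=n_j\sqrt{\rho_j},\qquad k_j=\min\{n_j,\lceil\Lambda_j/\tau\rceil\}.
\]
Then $\sum_jk_j<k+2$. Divide arc $j$ into $k_j$ pieces whose numbers of edges differ by at most one. There are at most $k+1$ division points, including the junctions. Join them by a star.

After shorting, a piece with $d$ edges is a loop at the hub. The resistances from its vertices to the hub sum to $\rho_j(d^2-1)/6$. The pieces of arc $j$ satisfy $\sum d^2\le n_j^2/k_j+k_j/4$. So the arc contributes $0$ if $k_j=n_j$, and otherwise at most $\Lambda_j^2/(6k_j)\le\Lambda_j\tau/6$. The triangle inequality through the hub gives $K_f^\infty\le n\Lambda\tau/6$. Lemma~\ref{lem:finite} with one star completes the proof.
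\end{proof}

\subsection{Proof of Theorem~\ref{thm:joint}}

\begin{proof}
For $j\ge1$ put $x_j=1/(nS\lambda_j)$ and $x_j^\infty=1/(nS\lambda_j^\infty)$, both extended by zeros. With $h_z(x)=x/(1-zx)$, we have
\[
\frac1{nS}J_{z/(nS)}=\sum_jh_z(x_j)\qquad\text{whenever }zx_1<1 .
\]

\emph{The two-hub design.}
We have $x_j\ge x_j^\infty$, and $\sum_j(x_j-x_j^\infty)\le2/(wS)$ by Lemma~\ref{lem:finite}. With Lemma~\ref{lem:transfer} and \eqref{eq:stretch}, this shows that $(x_j)$ converges in $\ell^1$ to the reciprocal positive eigenvalues of the equilateral pumpkin of length $1$. For $z<\pi^2N^2$, the function $h_z$ is Lipschitz on a neighborhood of $[0,(\pi N)^{-2}]$. The limits for the two-hub design in (i) and (ii) follow.

\emph{Arbitrary designs.}
Suppose that $(nS)^{-1}J_{z/(nS)}\le C$ along a subsequence. Then $x_1^\infty\le x_1\le C/(1+zC)$, and $h_z$ is Lipschitz on a neighborhood of $[0,C/(1+zC)]$. By Lemma~\ref{lem:transfer}, eventually $z<\nu_1(\Gamma_F)$, and
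\[
\sum_jh_z(x_j)\ge\sum_jh_z(x_j^\infty)=\Phi_{\Gamma_F}(z)+o(1)\ge\Psi(N,z)+o(1).
\]
The last step uses Theorem~\ref{thm:main} and the monotonicity of $\Psi$. This proves (i), and the case $z=0$ gives the claim about $K_f$ in (ii).

Theorem~\ref{thm:main} also gives $\nu_1(\Gamma_F)\le\pi^2N^2$. Hence every design satisfies $x_1\ge(\pi N)^{-2}-2\sqrt\delta$, which completes (ii).

\emph{Uniqueness of the pattern.}
Consider a circle with $k$ identified pairs of points. We claim that $\Phi(0)$ is continuous in the $2k$ points, even when some of them merge. Regard the pairs as chords of zero resistance. A unit flow of least energy can be chosen acyclic, so it carries at most one unit on every arc and chord. If one chord end moves by $\varepsilon$, route the current of that chord along the arc between the two positions. This raises the energy by at most $4\varepsilon$. So every resistance changes by at most $4\varepsilon$, and the claim follows from \eqref{eq:meanres}.

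For the designs in (iii), $\Phi_{\Gamma_F}(0)\le K_f/(n^2S)+\delta$. The graph $\Gamma$ defined by the limiting pairs therefore satisfies $\Phi_\Gamma(0)\le1/(6N)$. By Theorem~\ref{thm:main}, it has cycle rank $k+1$ and is the equilateral pumpkin with $N\ge4$ edges.

Since the cycle rank is $k+1$, the $k$ pairs are nondegenerate and form a forest. The components of this forest are the vertices of $\Gamma$ of degree at least four, so there are two of them. The arcs between consecutive identified points are the edges of the pumpkin. Each has length $1/N$ and joins the two components, which proves (iii).
\end{proof}

\end{document}
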